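# A Sharp Smoothness Threshold for Root-$n$ Learning of Unrestricted Policies with Nonunique Sobolev Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

When proxies do not determine an outcome confounding bridge, a policy can be chosen to minimize worst-case regret over the solutions of the bridge equation. Root-$n$ excess regret for this target is known for finitely many bridge features and mixtures of finitely many policies. For unrestricted policies, that rate is unavailable in point-identified nonparametric models without a further assumption such as a margin condition. In this paper, we show that nonuniqueness can make it available. We consider bounded outcomes, a finite-valued treatment proxy, an outcome proxy with bounded features, covariates on the $d$-dimensional torus, and bridges in a Sobolev ball of order $s>d/2$. The bridge operator is unknown, and the observed moments have smoothness $\alpha\ge 2s$. Under rank, interior, and persistent ambiguity conditions, the minimax rate of excess worst-case regret over all measurable policies is exactly $n^{-\min\{1/2,\,2(\alpha-s)/(2\alpha+d)\}}$. It is root-$n$ if and only if $\alpha\ge 2s+d/2$. No margin condition is assumed, because the curvature of the bridge set forces one at every worst-case bridge. Under point identification, or after relaxing the bridge set to pointwise intervals, no learner improves on $n^{-\alpha/(2\alpha+d)}$. Our learner uses global optimization, and we do not claim that it is computationally efficient.

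## 1 Introduction

Guarantees for policy learning usually begin by restricting the policies. For a class of bounded complexity, empirical welfare maximization has root-$n$ regret relative to the best member of the class (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). The best measurable policy is harder to learn. If the treatment effect has $\alpha$ derivatives in $d$ covariates, the optimal rate is $n^{-\alpha/(2\alpha+d)}$, as in classification (Yang, 1999). Faster rates rest on a margin condition, which limits the share of the population with effects near zero (Audibert & Tsybakov, 2007).

Unmeasured confounding adds an identification problem. Proximal causal inference represents policy values through a bridge function that solves an observed moment equation (Miao et al., 2018). With a coarse treatment proxy, this equation has many solutions, and they can rank policies differently. Anonymous (2026) proposes to minimize worst-case regret over all solutions in a norm ball. The ball links treatment effects across covariate values, and that paper shows that dropping these links changes the decision. Its root-$n$ guarantee requires a fixed finite set of bridge features and the convex hull of a fixed finite list of policies.

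Two obstacles arise when these restrictions are removed. The learner can overfit, since it chooses among all measurable policies. Its criterion is also hard to estimate, since regret involves a second maximization over all measurable comparators and an infinite-dimensional set of bridges. That set depends on an unknown operator. It can contain effects that vanish on whole regions, so a margin condition cannot be imposed on all of its members. We therefore ask: *How fast can the minimax-regret policy be learned when neither the policy nor its comparator is restricted?*

In this paper, we answer this question for bridges in a Sobolev ball of order $s>d/2$, with periodic covariates and a finite-valued treatment proxy. We assume rank and interior conditions and that ambiguity persists: the conditional effect is unidentified at every covariate value, and the optimal worst-case regret is bounded away from zero. The joint restriction then removes both obstacles. The solution set is a ball, and its curvature makes regret grow quadratically around the optimal policy. The same curvature prevents a worst-case bridge from leaving many individuals near indifference.

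We make three **contributions**, all within this model. **(i)** We prove quadratic growth of worst-case regret and a margin inequality for every worst-case bridge (Theorem 1). **(ii)** For observed moments of smoothness $\alpha\ge2s$, we find the minimax rate of excess regret without logarithmic factors. Root-$n$ learning is possible exactly when $\alpha\ge 2s+d/2$ (Theorems 3 and 4). **(iii)** We show that the gain comes from joint ambiguity. For every $\alpha>2s$, both the rectangular relaxation and the point-identified problem have polynomially slower rates (Theorem 6).

## 2 Related Work

**Proximal learning and nonunique bridges.** Zhang et al. (2023) and Bennett et al. (2022) study functionals that stay identified when the bridge is not. Ghassami et al. (2023) bound effects without completeness, and Santos (2012) studies inference in partially identified instrumental regression under smoothness bounds. The closest work is Anonymous (2026). We take from it the regret criterion, the observed-moment dual, and the description of the solution set as a ball in the null space. Our dual solution is an infinite-dimensional version of its finite-feature solution.

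**Treatment choice under uncertainty.** Manski (2009) studies fractional treatment under ambiguity. Stoye (2012) shows how restrictions across covariate values affect minimax-regret rules, and Yata (2021) solves binary decisions in Gaussian models with convex symmetric restrictions. Learning methods under partial identification include Kallus & Zhou (2021), Pu & Zhang (2021), d'Adamo (2021), Ben-Michael (2025), Hruza et al. (2026), and Zhang et al. (2026). These works restrict the policy class or work with pointwise bounds. To our knowledge, no earlier result gives uniform root-$n$ excess worst-case regret over all measurable policies in a finitely smooth nonparametric model without a margin assumption.

**Curvature and targeted estimation.** Ellipsoidal uncertainty is known to act as a regularizer (El Ghaoui & Lebret, 1997), and curved action sets give fast rates in online learning (Huang et al., 2017). Here the action set is a cube, and the curvature belongs to the identified set. Our score has the form of the proximal doubly robust score (Cui et al., 2024). Fitting a law to match empirical scores follows targeted learning (van der Laan & Rubin, 2006) and the plug-in property of Bickel & Ritov (2003). Doubling batch sizes is a standard device under strong convexity (Hazan & Kale, 2014).

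## 3 Problem Setup

### 3.1 Observed data and Sobolev bridges

The data are $n$ independent draws of $O=(Y,A,Z,W,X)$. The outcome satisfies $|Y|\le1$, and the treatment $A$ is binary. The treatment proxy $Z$ takes $q\ge1$ values. The outcome proxy $W$ is arbitrary and enters through a fixed measurable feature map $\phi$ into a separable Hilbert space $\mathbb F$, with $|\phi|\le1$. This covers indicators of a categorical proxy and bounded kernels for a continuous one. The covariate $X$ has a density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

We write $|\cdot|$ and $^\top$ for pointwise norms and adjoints, and $\langle\cdot,\cdot\rangle$ for the Lebesgue pairing on $\mathbb T^d$. For a function with Fourier coefficients $\widehat f_j$, put

$$\|f\|_t^2=\sum_{j\in\mathbb Z^d}\langle j\rangle^{2t}|\widehat f_j|^2,\qquad \langle j\rangle=(1+|j|^2)^{1/2}.$$

This defines the Sobolev space $H^t$, with $H^0=L_2$. Fix $s>d/2$, and let $\mathcal L$ multiply $\widehat f_j$ by $\langle j\rangle^{2s}$, so that $\langle f,g\rangle_s=\langle\mathcal Lf,g\rangle$.

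A bridge is a function $h=(h_0,h_1):\mathbb T^d\to\mathbb F^2$, evaluated as $h_a(w,x)=h_a(x)^\top\phi(w)$. Let $p(a,z,x)$ be the density of $(A,Z,X)$. The observed moments are $\eta=(\mu,v)$, where

$$\mu_{a,z}(x)=\mathbb E[\phi(W)\mid a,z,x]\,p(a,z,x),\qquad v_{a,z}(x)=\mathbb E[Y\mid a,z,x]\,p(a,z,x).$$

Define $M(x):\mathbb F^2\to\mathbb R^{2q}$ by $(Mh)_{a,z}=\mu_{a,z}^\top h_a$. The bridge equation $\mathbb E[Y-h_A(W,X)\mid A,Z,X]=0$ reads $Mh=v$. For a prespecified radius $B$, the solution set is

$$\mathcal C_\eta=\{h:\ Mh=v,\ \|h\|_s\le B\}.$$

Put $\bar\mu=\sum_{a,z}\mu_{a,z}$ and $\xi=(-\bar\mu,\bar\mu)$. Then $\tau_h=\xi^\top h$ is the conditional effect implied by $h$, multiplied by the density of $X$. Both $M$ and $\xi$ are linear in $\eta$.

### 3.2 Unrestricted policies and minimax regret

Let $\Pi$ contain all measurable $\pi:\mathbb T^d\to[0,1]$, identified up to null sets. Define

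$$U_\eta(\delta)=\sup_{h\in\mathcal C_\eta}\langle\delta,\tau_h\rangle,\qquad R_\eta(\pi)=\sup_{\pi'\in\Pi}U_\eta(\pi'-\pi)=\sup_{h\in\mathcal C_\eta}\int\{(\tau_h)_+-\pi\tau_h\}. \tag{1}$$

Write $R_\eta^*=\inf_\Pi R_\eta$. Our loss is the excess worst-case regret $\mathcal E_\eta(\pi)=R_\eta(\pi)-R^*_\eta$.

The causal interpretation uses a latent variable $U$ with

$$Y=Y(A),\qquad Y(a)\perp\!\!\!\perp A\mid U,X,\qquad Y\perp\!\!\!\perp Z\mid A,U,X,\qquad W\perp\!\!\!\perp(A,Z)\mid U,X,$$

and $0<P(A=1\mid U,X)<1$. If a bridge of norm at most $B$ satisfies $\mathbb E[Y-h_A(W,X)\mid A,U,X]=0$, then $R_\eta(\pi)$ bounds the causal regret of $\pi$ (Anonymous, 2026). Our results concern $R_\eta$ itself.

**Assumption 1** (Observed-data model). *Fix $\alpha\ge s$ and $K,\kappa>0$. The model $\mathcal P_\alpha$ consists of the laws with the following properties.*

1. *Smoothness: $\|\eta\|_\alpha\le K$, and the density of $X$ is at most $K$.*
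2. *Rank and interior: $M(x)M(x)^\top\succeq\kappa^2I$ for all $x$, and some $h\in\mathcal C_\eta$ has $\|h\|_s^2\le B^2-\kappa^2$.*
3. *Persistent ambiguity: $\operatorname{dist}(\xi(x),\operatorname{range}M(x)^\top)\ge\kappa$ for all $x$, and $R^*_\eta\ge\kappa$.*

The rank condition says that the levels of $Z$ give nonredundant equations. The third condition says that these equations leave the conditional effect undetermined and that no policy is nearly optimal for every bridge.

Let $\mathcal S_\alpha$ be the set of moments of laws in $\mathcal P_\alpha$. Constants $c,C>0$ depend only on $(d,s,\alpha,q,B,K,\kappa)$ and, in lower bounds, on $\phi$.

**What does the joint restriction provide?** The next result gives two properties that would ordinarily have to be assumed.

**Theorem 1** (Quadratic growth and an automatic margin). *Let $\alpha\ge2s$. There is a constant $C_*$ such that the following hold for every $\eta\in\mathcal S_\alpha$ and $\pi\in\Pi$.*

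*(a) The criterion $R_\eta$ has a unique minimizer $\pi_\eta^*$, and $\|\pi-\pi^*_\eta\|_{-s}^2\le C_*\,\mathcal E_\eta(\pi)$.*

*(b) The last supremum in (1) is attained. Every maximizer $h$ satisfies*

$$\|\tau_h\|_{2s}\le C_*,\qquad \operatorname{Leb}\{|\tau_h|\le t\}\le C_*t\quad\text{for all }t>0, \tag{2}$$

*and its comparator $\pi'=1\{\tau_h>0\}$ satisfies $\|\pi'-\pi\|_{-s}\ge1/C_*$.*

Appendix A proves the theorem. Let $\mathcal A$ be the set of policies $1\{\tau>0\}$ for which $\tau$ satisfies (2). Only comparators in $\mathcal A$ can determine worst-case regret. The $L_2$ entropy of $\mathcal A$ is $O(\varepsilon^{-d/s})$, so its entropy integral is finite whenever $s>d/2$.

## 4 Method

We first attach a score to each policy comparison. We then fit the observed moments so that they reproduce the empirical scores of the relevant comparisons. Throughout this section, $\alpha\ge2s$.

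### 4.1 A score for policy comparisons

Let $\mathcal N=\{u\in H^s:Mu=0\}$, and let $\mathsf P$ be the $H^s$-orthogonal projection onto $\mathcal N$. Let $h^\circ$ be the minimum-norm solution, and put

$$\tau^\circ=\xi^\top h^\circ,\qquad r=(B^2-\|h^\circ\|_s^2)^{1/2},\qquad m_\delta=r\,\mathsf P\mathcal L^{-1}(\delta\xi).$$

The solutions are $h^\circ+ru$ with $u\in\mathcal N$ and $\|u\|_s\le1$. Hence

$$U_\eta(\delta)=\langle\delta,\tau^\circ\rangle+\|m_\delta\|_s, \tag{3}$$

and the maximizing bridge is $h_\delta=h^\circ+r\,m_\delta/\|m_\delta\|_s$, with $0/0=0$. Write $M^+=M^\top(MM^\top)^{-1}$ and $\lambda_\delta=\|m_\delta\|_s/r^2$. The associated dual function is

$$f_\delta=(M^+)^\top(\delta\xi-\lambda_\delta\mathcal Lh_\delta).$$

These objects, computed at $\eta$, define a linear functional of another moment vector $\eta'$:

$$\Psi_{\delta,\eta}[\eta']=\langle f_\delta,\,v'-M'h_\delta\rangle+\langle\delta,\,\xi'^\top h_\delta\rangle.$$

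Under a law with moments $\eta'$, this is the mean of

$$f_\delta(A,Z,X)\{Y-h_{\delta,A}(W,X)\}+\delta(X)\{h_{\delta,1}(W,X)-h_{\delta,0}(W,X)\}.$$

**Proposition 2** (Second-order accuracy of the score). *Let $\alpha\ge 2s$, $\eta,\eta'\in\mathcal S_\alpha$, and $\delta,\delta'\in\Pi-\Pi$. Then $\|f_\delta\|_0\le C$, and for every moment perturbation $\Delta\in H^s$,*

$$|U_{\eta'}(\delta)-\Psi_{\delta,\eta}[\eta']|\le C\|\eta'-\eta\|_s^2, \tag{4}$$

$$|\Psi_{\delta,\eta}[\Delta]-\Psi_{\delta',\eta}[\Delta]|\le C\|\delta-\delta'\|_{-s}\|\Delta\|_s. \tag{5}$$

Appendix B.1 gives the proof. Inequality (5) measures a change of policy in the same weak norm that Theorem 1(a) controls.

### 4.2 Targeted policy learning

Let $\zeta=\big(1\{A=a,Z=z\}(\phi(W),Y)\big)_{a,z}$. The Fourier coefficients of $\eta$ are $\mathbb E[\zeta e^{-2\pi\mathrm i j\cdot X}]$. The *series estimator with cutoff $N$* uses their sample averages for $|j|\le N$ and zero otherwise.

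**Algorithm 1** Targeted minimax-regret learning

1. Form disjoint batches of sizes $n_\ell=2^\ell$ for $\ell=1,\dots,L=\lfloor\log_2n\rfloor-1$. Fix any $\eta_0\in\mathcal S_\alpha$, and set $\pi_0=\pi^*_{\eta_0}$.
2. For $\ell=1,\dots,L$:
   - From batch $\ell$, compute series estimators $\widehat\eta_\ell$ and $\check\eta_\ell$ with cutoffs $n_\ell^{1/(2\alpha+d)}$ and $n_\ell^{1/(2\alpha)}$.
   - Let $\mathcal D_\ell=\{\delta\in\mathcal A-\pi_{\ell-1}:\|\delta\|_{-s}\ge1/(2C_*)\}$, and define $|\Delta|_\ell=\sup_{\delta\in\mathcal D_\ell}|\Psi_{\delta,\eta_{\ell-1}}[\Delta]|$.
   - Choose $\eta_\ell\in\mathcal S_\alpha$ within $1/n$ of minimizing $J_\ell(\eta')=\|\eta'-\widehat\eta_\ell\|_s^2+|\eta'-\check\eta_\ell|_\ell$.
   - Set $\pi_\ell=\pi^*_{\eta_\ell}$.
3. Return $\widehat\pi=\pi_L$ and $\widehat R=R^*_{\eta_L}$.

For measurability, $\eta_\ell$ is the first qualifying member of a fixed countable $H^s$-dense subset of $\mathcal S_\alpha$. The first term of $J_\ell$ controls second-order errors. The second controls first-order errors for comparisons with the current policy.

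## 5 Theoretical Analysis

Define the exponent

$$\beta=\min\left\{\frac12,\ \frac{2(\alpha-s)}{2\alpha+d}\right\}.$$

### 5.1 Finite-sample excess regret

**Theorem 3** (Learning over all measurable policies). *Let $s>d/2$, $\alpha\ge2s$, and $n\ge4$. Algorithm 1 satisfies*

$$\sup_{P\in\mathcal P_\alpha}\mathbb E_P\Big[\mathcal E_\eta(\widehat\pi)+|\widehat R-R^*_\eta|\Big]\le Cn^{-\beta}.$$

Appendix B proves the theorem. The argument has three parts:

- By Theorem 1(b), the scores of the relevant comparisons with one fixed policy can be estimated uniformly at rate $n^{-1/2}$.
- By (5) and Theorem 1(a), moving to another policy costs the moment error times the square root of the two policies' excess regrets.
- Each batch therefore contracts excess regret, up to the score error and the squared moment error $n^{-2(\alpha-s)/(2\alpha+d)}$.

The constant does not depend on the dimension of $\mathbb F$. The models are nested, so running the algorithm with smoothness $2s+d/2$ gives the root-$n$ rate for every larger $\alpha$.

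### 5.2 A matching lower bound

**Theorem 4** (Minimax rate and root-$n$ threshold). *Let $s>d/2$. Suppose that $\phi$ takes $q+1$ linearly independent values, $K\ge2$, and $\kappa$ is sufficiently small in terms of $(B,q,\phi)$. For $\alpha\ge2s$,*

$$\inf_{\widehat\pi}\sup_{P\in\mathcal P_\alpha}\mathbb E_P\,\mathcal E_\eta(\widehat\pi)\asymp n^{-\beta}.$$

*For any $\alpha\ge s$, the left side is $O(n^{-1/2})$ if and only if $\alpha\ge2s+d/2$.*

Appendix C proves the theorem. The lower bound uses laws generated by valid proximal causal models, all with the same bridge operator. Knowledge of the operator would therefore not improve the rate.

## 6 Controlled Comparisons

We use one family of causal models to isolate the roles of ambiguity and of the joint restriction. All comparisons are analytical.

### 6.1 A design with an explicit solution

Choose $w_1,\dots,w_{q+1}$ with linearly independent features. Let $X$ be uniform, and independently let $U=(A',Z')$ be uniform on $\{0,1\}\times\{1,\dots,q\}$. With probability $1-\epsilon_0$, set $(A,Z)=U$. Otherwise draw $(A,Z)$ uniformly and independently. Set $W=w_{Z'+1-A'}$.

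Here $M$ and $\xi$ do not depend on $x$. At $\epsilon_0=0$, the rows of $M$ are independent and $\xi\notin\operatorname{range}M^\top$. Fix $\epsilon_0>0$ small enough to preserve both facts.

Put $Q=I-M^+M$ and $e=(I-Q)\xi/|(I-Q)\xi|^2$. This vector is well defined because a signed sum of the entries of $M\xi$ equals $|\bar\mu|^2>0$. For a small scalar function $g$, let $h=ge$. Draw $Y(a)\in\{-1,1\}$ with mean $h_a(W,X)$, using independent noise.

The causal conditions of Section 3.2 hold. Since $M$ is constant, $\mathsf P=Q$ and $h^\circ=ge$. The feasible effects form the ball

$$\{\tau:\|\tau-g\|_s\le b_g\},\qquad b_g=|Q\xi|\,(B^2-|e|^2\|g\|_s^2)^{1/2}. \tag{6}$$

**Proposition 5** (Explicit minimax-regret policy). *In this design, suppose that $\sigma_g=(b_g^2-\|g\|_s^2)^{1/2}>0$ and $\|\mathcal Lg\|_\infty\le\sigma_g$. Then*

$$\pi_g=\frac12+\frac{\mathcal Lg}{2\sigma_g}$$

*has worst-case regret at most $\sigma_g/2$. If $\int g=0$, it is optimal and $R^*_\eta=\sigma_g/2$.*

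The optimal policy depends on $2s$ derivatives of the identified function $g$. Each unknown coefficient at frequency $N$ costs excess regret of order $N^{2s}/n$. Summing over $N^d$ coefficients at $N=n^{1/(2\alpha+d)}$ gives the second exponent in $\beta$.

### 6.2 Removing the joint restriction or the ambiguity

Let $\underline\tau(x)$ and $\overline\tau(x)$ be the infimum and supremum of $\tau_h(x)$ over $\mathcal C_\eta$. The rectangular criterion is

$$R^\square_\eta(\pi)=\int\max\{(1-\pi)\overline\tau,\ -\pi\underline\tau\},$$

with excess $\mathcal E^\square_\eta=R_\eta^\square-\inf_\Pi R^\square_\eta$.

Let $\mathcal P^{\rm id}_\alpha$ be the model in which the third condition of Assumption 1 is replaced by $\xi(x)\in\operatorname{range}M(x)^\top$ for all $x$. There the conditional effect is identified, and $\mathcal E_\eta$ is ordinary regret.

**Theorem 6** (Slower rates without joint ambiguity). *Under the conditions of Theorem 4, with $\alpha\ge2s$,*

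$$\inf_{\widehat\pi}\sup_{P\in\mathcal P_\alpha}\mathbb E_P\,\mathcal E^\square_\eta(\widehat\pi)\ge c\,n^{-\alpha/(2\alpha+d)},\qquad \inf_{\widehat\pi}\sup_{P\in\mathcal P^{\rm id}_\alpha}\mathbb E_P\,\mathcal E_\eta(\widehat\pi)\ge c\,n^{-\alpha/(2\alpha+d)}.$$

The second bound is the classical classification bound in proximal form. Appendix C proves both.

**Table 1: Minimax excess regret over all measurable policies.** Each row measures excess over the optimum of its own criterion.

| Target | $2s\le\alpha<2s+d/2$ | $\alpha\ge2s+d/2$ |
|---|---|---|
| Joint bridge set | $\asymp n^{-2(\alpha-s)/(2\alpha+d)}$ | $\asymp n^{-1/2}$ |
| Rectangular relaxation | $\gtrsim n^{-\alpha/(2\alpha+d)}$ | $\gtrsim n^{-\alpha/(2\alpha+d)}$ |
| Identified effect | $\gtrsim n^{-\alpha/(2\alpha+d)}$ | $\gtrsim n^{-\alpha/(2\alpha+d)}$ |

Ambiguity still costs $R^*_\eta\ge\kappa$ at every sample size. Table 1 concerns the additional cost of not knowing the observed law.

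## 7 Conclusion

We determine the minimax rate for learning an unrestricted minimax-regret policy with nonunique Sobolev bridges, under Assumption 1 with $\alpha\ge2s$. The rate is root-$n$ exactly when $\alpha\ge2s+d/2$. The norm bound that links effects across covariate values also supplies a margin and quadratic growth. Relaxing it to pointwise intervals makes the target polynomially harder to learn whenever $\alpha>2s$.

**Limitations and future work.** The learner uses the model constants and global optimization. The treatment proxy is finite-valued, and the covariate space has no boundary, which the regularity argument uses. For $s\le\alpha<2s$, we rule out root-$n$ learning but do not find the rate. We also do not treat vanishing ambiguity or the gap between bridge regret and worst-case causal regret.

## A Geometry of the Joint Bridge Set

Appendices A and B assume $\alpha\ge2s$ and $\eta\in\mathcal S_\alpha$. We use three standard facts, valid for $t>d/2$.

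- **(F1)** $\|f\|_\infty\le C\|f\|_t$, and $\|fg\|_{t'}\le C\|f\|_t\|g\|_{t'}$ for $|t'|\le t$.
- **(F2)** Consider functions that are bounded in $H^t$ and take values in a fixed compact subset of a Euclidean space. Their compositions with a function smooth near that set are bounded in $H^t$.
- **(F3)** A ball of scalar $H^t$ has log covering number at most $C\varepsilon^{-d/t}$ in the supremum norm.

See Taylor (2011, Chapter 13) for the first two and Edmunds & Triebel (1996) for the third. Fact (F1) extends to bounded bilinear products of Hilbert-valued functions by replacing each Fourier coefficient with its norm.

Put $Q=I-M^+M$, the pointwise projection onto $\ker M(x)$, and $\nu=Q\xi/|Q\xi|^2$. By Assumption 1, (F1), and (F2), the functions $M^+$, $M^+M$, and $\nu$ are bounded in $H^{2s}$, using Hilbert–Schmidt norms for operators. Also $\kappa\le r\le B$, $M\nu=0$, and $\xi^\top\nu=1$. For scalar $g\in H^s$, it follows that

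$$\nu g\in\mathcal N,\qquad \langle m_\delta,\nu g\rangle_s=r\langle\delta,g\rangle. \tag{7}$$

### A.1 Regularity of the projection

**Lemma 7.** *For $\delta\in L_2$, we have $\|m_\delta\|_s\asymp\|\delta\|_{-s}$ and $\|m_\delta\|_{2s}\le C\|\delta\|_0$. Moreover, $\|h^\circ\|_{2s}\le C$.*

*Proof.* By (F1), $\|m_\delta\|_s\le B\|\delta\xi\|_{-s}\le C\|\delta\|_{-s}$. Taking the supremum in (7) over $\|g\|_s\le1$ gives the reverse bound.

Since $h^\circ=(I-\mathsf P)M^+v$, the other claims follow once $\mathsf P$ is bounded on $H^{2s}$. Let $y\in H^{2s}$ and $u=\mathsf Py$. Then $Qu=u$. Also $u-y$ is $H^s$-orthogonal to $Q\varphi$ for every $\varphi\in H^s$, so $Q\mathcal L(u-y)=0$. Hence

$$\mathcal Lu=Q\mathcal Ly+[\mathcal L,Q]u,\qquad [\mathcal L,Q]=-[\mathcal L,M^+M]. \tag{8}$$

Set $\gamma=s/\lceil s\rceil\le\min(1,s)$. For frequencies $j,l$,

$$|\langle j\rangle^{2s}-\langle l\rangle^{2s}|\le C\langle j-l\rangle^{\gamma}\langle l\rangle^{2s-\gamma}+C\langle j-l\rangle^{2s}.$$

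This follows from the mean value theorem when $\langle j-l\rangle\le\langle l\rangle$, and it is immediate otherwise.

Suppose $u\in H^t$ with $s\le t\le2s-\gamma$. The Fourier coefficients of the commutator are then dominated by those of two products. The first multiplies an element of $H^{2s-\gamma}\subset H^s$ by an element of $H^{t+\gamma-2s}$, whose index lies in $[-s,0]$. The second multiplies an element of $L_2$ by an element of $H^s$. Thus (F1) gives $\|[\mathcal L,Q]u\|_{t+\gamma-2s}\le C\|u\|_t$. By (8),

$$\|u\|_{t+\gamma}\le C(\|y\|_{2s}+\|u\|_t).$$

Start from $\|u\|_s\le\|y\|_s$ and apply this inequality $\lceil s\rceil$ times. □

### A.2 Proof of Theorem 1(b)

Let $\mathbb B$ be the unit ball of $\mathcal N$. For $u\in\mathbb B$, write

$$\tau_u=\tau^\circ+r\xi^\top u,\qquad \pi_u=1\{\tau_u>0\},\qquad G(\pi,u)=\int\{(\tau_u)_+-\pi\tau_u\}.$$

The ball $\mathbb B$ is weakly compact, and scalar $H^s$ embeds compactly in the continuous functions. Hence $G(\pi,\cdot)$ has a maximizer $u$. For any such $u$ and $\delta=\pi_u-\pi$,

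$$R_\eta(\pi)=\langle\delta,\tau^\circ\rangle+\langle m_\delta,u\rangle_s\le U_\eta(\delta)\le R_\eta(\pi).$$

Thus $\kappa\le U_\eta(\delta)\le C\|\delta\|_{-s}$, which proves the last claim of (b). Equality in the display also gives

$$u=m_\delta/\|m_\delta\|_s. \tag{9}$$

Lemma 7 and (F1) now yield $\|\tau_u\|_{2s}\le C$.

For the margin, choose a scalar $g_0$ with $\langle\delta,g_0\rangle=1$ and $\|g_0\|_s+\|g_0\|_\infty\le C_1$. Fix finitely many smooth functions $\chi_i:\mathbb T^d\to[0,1]$ such that $\int\chi_i\le1/(2C_1)$ and the sets $\{\chi_i=1\}$ cover $\mathbb T^d$. This family depends only on the model constants. The functions $g_i=\chi_i-\langle\delta,\chi_i\rangle g_0$ satisfy

$$\langle\delta,g_i\rangle=0,\qquad\|g_i\|_s\le C,\qquad g_i\ge\tfrac12\ \text{ on }\{\chi_i=1\}.$$

Let $y=t\nu g_i/r$. By (7) and (9), $y\in\mathcal N$ and $\langle y,u\rangle_s=0$. For $0<t\le c$, the points

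$$u_\pm=(1-\|y\|_s^2)^{1/2}\,u\pm y$$

therefore lie in $\mathbb B$, and $\|\tau_{u_\pm}-\tau_u\mp tg_i\|_\infty\le Ct^2$.

Maximality gives $G(\pi,u_+)+G(\pi,u_-)\le2G(\pi,u)$. The identity $(a+b)_++(a-b)_+-2a_+=(|b|-|a|)_+$ turns this into

$$\int(t|g_i|-|\tau_u|)_+\le Ct^2.$$

The integrand is at least $t/4$ on $\{\chi_i=1,\ |\tau_u|\le t/4\}$, so this set has measure at most $Ct$. Summing over $i$ proves (2) for small $t$. Enlarging $C_*$ covers all $t$. □

### A.3 Proof of Theorem 1(a)

Give $\Pi$ its weak-star topology and $\mathbb B$ its weak topology. Both are compact, and $G$ is jointly continuous and affine in $\pi$. The minimax theorem (Sion, 1958) gives a minimizer $\pi^*$ and a random $u\in\mathbb B$ such that

$$\mathbb E\,G(\pi,u)\ge R^*_\eta\ \text{ for all }\pi,\qquad G(\pi^*,u)=R^*_\eta\ \text{ almost surely}. \tag{10}$$

By (9), almost surely $\|u\|_s=1$ and $m_{\pi_u-\pi^*}$ is parallel to $u$.

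Fix $\pi\ne\pi^*$, and put

$$E=\mathcal E_\eta(\pi),\qquad \rho=\|m_{\pi^*-\pi}\|_s,\qquad y=m_{\pi^*-\pi}/\rho,\qquad T=\langle u,y\rangle_s.$$

Let $D=\sup_{\delta\in\Pi-\Pi}\|m_\delta\|_s\le C$. We bound the variation of $u$ orthogonal to $y$ and then along $y$.

*1. Orthogonal variation.* The vector $b=m_{\pi_u-\pi}=m_{\pi_u-\pi^*}+\rho y$ has norm at most $D$. Its component orthogonal to $u$ has squared norm $\rho^2(1-T^2)$. By (3),

$$R_\eta(\pi)\ge U_\eta(\pi_u-\pi)=G(\pi,u)+\|b\|_s-\langle b,u\rangle_s\ge G(\pi,u)+\frac{\rho^2(1-T^2)}{2D}.$$

Take expectations and use (10). Since $\|u-Ty\|_s^2=1-T^2$, we obtain $\rho\,\mathbb E\|u-Ty\|_s\le\sqrt{2DE}$.

*2. Parallel variation.* The variable

$$V=G(\pi,u)-R^*_\eta=\langle\pi^*-\pi,\tau^\circ\rangle+\rho T$$

satisfies $V\le E$ and $\mathbb EV\ge0$. Hence $\rho\,\mathbb E|T-\mathbb ET|=2\,\mathbb E(V-\mathbb EV)_+\le2E$.

*3. Positive regret requires variation.* Let $u_0=(\mathbb ET)y\in\mathbb B$. Since $\pi_{u_0}$ is optimal for $\tau_{u_0}$,

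$$G(\pi_{u_0},u)\le\langle\pi_u-\pi_{u_0},\tau_u-\tau_{u_0}\rangle\le D\|u-u_0\|_s.$$

Combining this with (10) and the first two steps gives

$$\rho R^*_\eta\le D\big(\sqrt{2DE}+2E\big).$$

Because $R^*_\eta\ge\kappa$ and $E\le C$, we have $\rho^2\le CE$. Lemma 7 gives the stated inequality, which also implies uniqueness. □

## B Learning Guarantees and Proofs

### B.1 Proof of Proposition 2

*1. The dual function.* The definitions give

$$f_\delta=(M^+)^\top\{\delta\xi-\mathcal Lm_\delta/r-\lambda_\delta\mathcal Lh^\circ\}.$$

The map $\delta\mapsto m_\delta$ is linear, and $|\lambda_\delta-\lambda_{\delta'}|\le C\|\delta-\delta'\|_{-s}$. Lemma 7 and (F1) yield

$$\|f_\delta-f_{\delta'}\|_t\le C\|\delta-\delta'\|_t,\qquad t\in\{-s,0\}. \tag{11}$$

Taking $\delta'=0$ bounds $\|f_\delta\|_0$. The expression in braces pairs to zero with every $u\in\mathcal N$, so $Q$ annihilates it. Therefore

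$$\delta\xi-M^\top f_\delta=\lambda_\delta\mathcal Lh_\delta. \tag{12}$$

*2. Changing the policy.* In any normed space,

$$\|a\|\,\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|. \tag{13}$$

With Lemma 7, this gives

$$\|\delta\|_{-s}\|h_\delta-h_{\delta'}\|_s\le C\|\delta-\delta'\|_{-s}. \tag{14}$$

Write $\Delta_M,\Delta_v,\Delta_\xi$ for the components determined by $\Delta$. The difference in (5) equals

$$\langle f_\delta-f_{\delta'},\Delta_v-\Delta_Mh_{\delta'}\rangle+\langle\delta-\delta',\Delta_\xi^\top h_{\delta'}\rangle+\langle\delta\Delta_\xi-\Delta_M^\top f_\delta,\ h_\delta-h_{\delta'}\rangle.$$

Now (F1), (11), and (14) prove (5).

*3. Changing the law.* Let $\theta=\|\eta'-\eta\|_s$, and let primes now denote objects computed at $\eta'$. For $u\in\mathcal N$, the function $u-M'^+(M'-M)u$ belongs to $\mathcal N'$. Thus $\|(I-\mathsf P')\mathsf P\|\le C\theta$, and the same holds with the two laws exchanged. Since

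$$\mathsf P-\mathsf P'=(I-\mathsf P')\mathsf P-\mathsf P'(I-\mathsf P),$$

we get $\|\mathsf P-\mathsf P'\|\le C\theta$ as operators on $H^s$.

The formula $h'^\circ=(I-\mathsf P')\{h^\circ+M'^+(v'-M'h^\circ)\}$ then gives $\|h'^\circ-h^\circ\|_s\le C\theta$. Consequently $|r'-r|\le C\theta$ and $\|m'_\delta-m_\delta\|_s\le C\theta\|\delta\|_{-s}$. By (13) and Lemma 7, $\|h'_\delta-h_\delta\|_s\le C\theta$.

Inequality (4) is trivial for $\delta=0$. Otherwise both maximizing bridges have norm $B$. Using $v'=M'h'_\delta$ and (12),

$$\begin{aligned}U_{\eta'}(\delta)-\Psi_{\delta,\eta}[\eta']&=\langle\delta\xi'-M'^\top f_\delta,\ h'_\delta-h_\delta\rangle\\&=\langle\delta(\xi'-\xi)-(M'-M)^\top f_\delta,\ h'_\delta-h_\delta\rangle-\tfrac12\lambda_\delta\|h'_\delta-h_\delta\|_s^2.\end{aligned}$$

Both terms are $O(\theta^2)$. □

### B.2 Uniform sampling-error control

**Lemma 8.** *Under every $P\in\mathcal P_\alpha$, the error $e_\ell=\|\eta_\ell-\eta\|_s^2+|\eta_\ell-\eta|_\ell$ satisfies $\mathbb Ee_\ell\le Cn_\ell^{-\beta}$.*

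*Proof.* Near-optimality and the triangle inequality give $e_\ell\le4J_\ell(\eta)+2/n$. Since $\zeta$ is bounded, a series estimator with cutoff $N$ has mean squared $H^s$ error at most

$$C\{N^{2s+d}/n_\ell+N^{-2(\alpha-s)}\}.$$

This bounds the first term of $J_\ell(\eta)$. We show that the second has mean $O(n_\ell^{-1/2})$, conditionally on earlier batches.

*1. Entropy.* Suppose that $\tau$ and $\tau'$ satisfy (2) and $\|\tau-\tau'\|_\infty\le\varepsilon^2$. Their policies can differ only where $|\tau|\le\varepsilon^2$, so they are within $C\varepsilon$ in $L_2$. By (F3) with $t=2s$, the log covering number of $\mathcal A$ in $L_2$ is at most $C\varepsilon^{-d/s}$.

Write $\Psi_{\delta,\eta_{\ell-1}}[\Delta]=\langle\psi_\delta,\Delta\rangle$. The components of $\psi_\delta$ are sums of components of $f_\delta$, of $\delta h_\delta$, and of products of $f_\delta$ with $h_\delta$. On $\mathcal D_\ell$, the norm $\|\delta\|_{-s}$ is bounded below. Thus (11), (14), and (F1) give

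$$\|\psi_\delta\|_0\le C,\qquad \|\psi_\delta-\psi_{\delta'}\|_0\le C\|\delta-\delta'\|_0.$$

The class $\{\psi_\delta:\delta\in\mathcal D_\ell\}$ inherits the entropy bound.

*2. Bias.* The cutoff for $\check\eta_\ell$ gives $\|\mathbb E\check\eta_\ell-\eta\|_0\le Kn_\ell^{-1/2}$. The bias of every score is therefore $O(n_\ell^{-1/2})$.

*3. Fluctuation.* The estimator $\check\eta_\ell$ uses $F\le Cn_\ell^{d/(2\alpha)}\le C\sqrt{n_\ell}$ frequencies, because $\alpha\ge2s>d$. For fixed $\psi$, the variable $\langle\psi,\check\eta_\ell-\mathbb E\check\eta_\ell\rangle$ is a centered average of $\zeta^\top\widetilde\psi(X)$, where $\widetilde\psi$ is the truncated Fourier series of $\psi$. Each summand has variance at most $C\|\psi\|_0^2$ and absolute value at most $C\sqrt F\|\psi\|_0$.

Consider at most $\exp(H)$ functions of $L_2$ norm at most $\varepsilon$, with $H\ge1$. Bernstein's maximal inequality (van der Vaart & Wellner, 1996, Section 2.2) bounds the expected maximum of their absolute fluctuations by

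$$C\varepsilon\big(\sqrt{H/n_\ell}+\sqrt F\,H/n_\ell\big). \tag{15}$$

Chain through nets at scales $2^{-i}$, stopping when $2^{-i}\asymp F^{-1/2}$. The links at level $i$ have norm $O(2^{-i})$ and log cardinality $H_i\le C2^{id/s}\le CF$. Since $\sqrt{FH_i}\le C\sqrt{n_\ell}$, the first term of (15) dominates up to a constant. The links contribute at most

$$Cn_\ell^{-1/2}\sum_{i\ge0}2^{-i(1-d/(2s))}\le Cn_\ell^{-1/2}.$$

By Cauchy–Schwarz, the remainder after the last net contributes at most $CF^{-1/2}\,\mathbb E\|\check\eta_\ell-\mathbb E\check\eta_\ell\|_0\le Cn_\ell^{-1/2}$. □

### B.3 Proof of Theorem 3

Set $e_0=\|\eta_0-\eta\|_s^2\le C$. We first show that every $\pi\in\Pi$ satisfies

$$|R_\eta(\pi)-R_{\eta_\ell}(\pi)|\le C\big\{e_\ell+e_{\ell-1}+\|\pi-\pi_{\ell-1}\|_{-s}\sqrt{e_\ell}\big\}. \tag{16}$$

Apply Theorem 1(b) under whichever of $\eta,\eta_\ell$ gives the larger regret. It supplies $\pi'\in\mathcal A$ such that $\delta=\pi'-\pi$ has $\|\delta\|_{-s}\ge1/C_*$ and the left side of (16) is at most $|U_\eta(\delta)-U_{\eta_\ell}(\delta)|$. Expanding both terms around $\eta_{\ell-1}$ with (4) bounds this by

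$$|\Psi_{\delta,\eta_{\ell-1}}[\eta-\eta_\ell]|+C(e_\ell+e_{\ell-1}).$$

If $\pi'-\pi_{\ell-1}\in\mathcal D_\ell$, apply (5) with $\delta'=\pi'-\pi_{\ell-1}$ to obtain (16). Otherwise $\|\pi-\pi_{\ell-1}\|_{-s}\ge1/(2C_*)$, and (5) with $\delta'=0$ gives the same conclusion.

Let $E_\ell=\mathcal E_\eta(\pi_\ell)$. The policies $\pi_\ell$ and $\pi^*_\eta$ minimize $R_{\eta_\ell}$ and $R_\eta$, respectively. Hence both $E_\ell$ and $|R^*_{\eta_\ell}-R^*_\eta|$ are at most the sum of the left side of (16) over these two policies. By Theorem 1(a), each of the two policies is within $C\sqrt{E_\ell+E_{\ell-1}}$ of $\pi_{\ell-1}$ in $H^{-s}$. Young's inequality gives

$$\max\{E_\ell,\ |R^*_{\eta_\ell}-R^*_\eta|\}\le\tfrac15(E_\ell+E_{\ell-1})+C(e_\ell+e_{\ell-1}). \tag{17}$$

By Lemma 8,

$$\mathbb EE_\ell\le\tfrac14\mathbb EE_{\ell-1}+C2^{-\beta\ell}.$$

Since $E_0\le C$ and $\beta\le1/2$, induction gives $\mathbb EE_\ell\le C2^{-\beta\ell}$. Inequality (17) gives the same bound for the estimated value. Finally, $2^L\ge n/4$. □

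## C Lower Bounds

### C.1 Proof of Proposition 5

The bound on $\mathcal Lg$ ensures that $\pi_g\in\Pi$. Every $\tau$ in (6) satisfies $\|\tau\|_s^2\le\sigma_g^2+2\langle g,\tau\rangle_s$. Hence

$$\int|\tau|\le\|\tau\|_s\le\frac{\|\tau\|_s^2+\sigma_g^2}{2\sigma_g}\le\sigma_g+\frac{\langle g,\tau\rangle_s}{\sigma_g}.$$

The regret of $\pi_g$ under $\tau$ is $\frac12\int|\tau|-\langle g,\tau\rangle_s/(2\sigma_g)$, which is at most $\sigma_g/2$.

If $\int g=0$, the constant effects $\pm\sigma_g$ are feasible. The regrets of any policy under these two effects sum to $\sigma_g$. □

### C.2 Proof of Theorem 4

Theorem 3 gives the upper bound. For the lower bound, use the design of Section 6.1. For uniformly small $g,g'$, the Kullback–Leibler divergence between the two samples is at most $Cn\|g-g'\|_0^2$. Put $\theta=c_0n^{-1/2}$, where $c_0$ is a small constant.

*1. The root-$n$ term.* Take $g=\pm\theta$. Both choices have the same radius $b$ in (6), and Proposition 5 gives $R^*_\eta\le b/2$. The constant effects $g\pm b$ are feasible. With $\bar\pi=\int\pi$,

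$$R_\eta(\pi)\ge\max\{(1-\bar\pi)(b+g),\ \bar\pi(b-g)\}\ge(b-\theta)/2.$$

Both laws therefore belong to $\mathcal P_\alpha$ when $c_0$ and $\kappa$ are small. Excess regret is at least $\theta/2$ if $g=\theta$ and $\bar\pi\le1/2$, or if $g=-\theta$ and $\bar\pi>1/2$. The two samples have total variation distance at most $Cc_0$. Every learner thus has maximum expected excess regret at least $cn^{-1/2}$.

*2. A family of alternatives.* Let $N$ be the largest power of two not exceeding $n^{1/(2\alpha+d)}$. Periodized Meyer wavelets at scale $1/N$ (Meyer, 1992) give $N^d$ orthonormal mean-zero functions $\varphi_i$, supported on frequencies $|j|\asymp N$, with

$$\sum_i|\varphi_i|\le CN^{d/2},\qquad\sum_i|\mathcal L\varphi_i|\le CN^{2s+d/2}. \tag{18}$$

For signs $\omega_i$, let $g_\omega=\theta\sum_i\omega_i\varphi_i$. Since $\alpha\ge2s$,

$$\|g_\omega\|_\alpha+\|\mathcal Lg_\omega\|_\infty\le Cc_0.$$

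For small $c_0$, Proposition 5 applies with $\sigma_{g_\omega}\asymp1$, and all these laws belong to $\mathcal P_\alpha$.

Changing one sign changes the sample law by at most $Cc_0$ in total variation. For uniform $\omega$, Assouad's argument (Tsybakov, 2009, Section 2.7) gives

$$\mathbb E\big|\mathbb E[\omega_i\mid\text{data}]\big|\le Cc_0. \tag{19}$$

In particular, every estimator of $\omega$ makes at least $N^d/4$ sign errors on average.

*3. The nonparametric term.* Given a learner, let $\widehat\omega_i$ be the sign of $\langle\mathcal L^{-1}\widehat\pi,\varphi_i\rangle$. Theorem 1(a), Proposition 5, and Bessel's inequality on frequencies $|j|\asymp N$ give

$$C_*\mathcal E_\eta(\widehat\pi)\ge\Big\|\mathcal L^{-1}\widehat\pi-\frac12-\frac{g_\omega}{2\sigma_{g_\omega}}\Big\|_s^2\ge cN^{2s}\theta^2\,\#\{i:\widehat\omega_i\ne\omega_i\}.$$

The average risk is at least $cN^{2s+d}/n\asymp n^{-2(\alpha-s)/(2\alpha+d)}$.

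*4. The threshold.* We have $\beta=1/2$ exactly when $\alpha\ge2s+d/2$. For $s\le\alpha<2s$, the model contains $\mathcal P_{2s}$. Its risk is therefore at least $cn^{-2s/(4s+d)}$, which is not $O(n^{-1/2})$. □

### C.3 Proof of Theorem 6

Use the alternatives $g=g_\omega$, and note that $\theta N^{d/2}\asymp n^{-\alpha/(2\alpha+d)}$.

*Rectangular relaxation.* By (6), the pointwise interval is $g(x)\pm k_sb_g$, where $k_s^2=\sum_j\langle j\rangle^{-2s}$. For small $c_0$, its endpoints have opposite signs and are bounded away from zero. The rectangular optimum is $\pi^\square=\frac12+g/(2k_sb_g)$. By (18),

$$\mathcal E_\eta^\square(\widehat\pi)\ge c\int|\widehat\pi-\pi^\square|\ge cN^{-d/2}\sum_i|\langle\widehat\pi-\pi^\square,\varphi_i\rangle|.$$

Each index at which the sign of $\langle\widehat\pi,\varphi_i\rangle$ differs from $\omega_i$ contributes at least $c\theta$ to the sum. By (19), the average risk is at least $c\theta N^{d/2}$.

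*Identified effect.* Change the design by setting $W=w_{Z'}$, and recompute $M$, $\xi$, and $e$. In each arm, the vectors $\mu_{a,z}$ now form a basis of the span of $\phi(w_1),\dots,\phi(w_q)$. Hence $Q\xi=0$. The laws belong to $\mathcal P^{\rm id}_\alpha$, and the effect is $g$.

Let $\bar g$ be the posterior mean of $g$ under uniform $\omega$. Both functions integrate to zero, so the Bayes regret is

$$\tfrac12\,\mathbb E\int|g|-\tfrac12\,\mathbb E\int|\bar g|.$$

By (18), $\int|g|\ge\|g\|_0^2/\|g\|_\infty\ge c_1\theta N^{d/2}$, where $c_1$ does not depend on $c_0$. By (19),

$$\mathbb E\int|\bar g|\le(\mathbb E\|\bar g\|_0^2)^{1/2}\le\theta N^{d/2}\sqrt{Cc_0}.$$

For small $c_0$, the Bayes regret is at least $c\theta N^{d/2}$. □
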